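\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\zm}{z^{\mathrm{mc}}}
\newcommand{\zs}{z^{\mathrm{sc}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The Price of Aggregating Submodular Optimality Cuts in Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed constraint generation for influence maximization can keep one submodular optimality cut per scenario, or average the cuts of each seed set into a single inequality. We determine how much of the linear programming bound is lost by averaging. For every number of seeds $k$, the worst-case ratio of the two bounds in live-arc graph models is an explicit constant $\alpha_k$. It equals $4/3$ for $k=2,3$ and tends to $1+t^*\approx1.4777$, where $t^*$ is the positive root of $t^2e^{t+1}=1$. For general submodular scenarios the limit is $e/(e-1)\approx1.582$. The full loss occurs with two equiprobable scenarios, on instances for which two disaggregated cuts close the gap. We also show that $\alpha_k$ is the approximability threshold of the aggregated bound. For every fixed $k\ge2$, this bound can be approximated within $\alpha_k$ in polynomial time, and every smaller constant factor is NP-hard.

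\medskip\noindent
\textbf{Keywords:} influence maximization; stochastic programming; submodular inequalities; multicut; maximum coverage; hardness of approximation
\end{abstract}

\section{Introduction}

A marketer who can target only $k$ members of a social network would like to choose those whose influence spreads furthest. Good seed sets are usually easy to find. To prove that one is optimal, or nearly so, requires a strong upper bound, and exact methods build this bound from linear inequalities generated in sampled scenarios. These inequalities can be stored separately, or averaged to keep the model small. It is therefore useful to know how much weaker the smaller model can be.

\subsection{Literature Review}

\citet{KKT03} formulate influence maximization and show that the independent cascade and linear threshold models reduce to reachability in a random live-arc graph. The influence function is then submodular, and the greedy algorithm has the guarantee $\eta_k:=1-(1-1/k)^k$ of \citet{NWF78}. \citet{WK15} solve the sampled problem to optimality by generating the inequalities of \citet{NW81} in each scenario. They also test a single-cut variant and find it 20 to 100\% slower, but they do not compare the two relaxations. \citet{GLRS21} reformulate the problem as a maximal covering location problem and relate its Benders cuts to the submodular cuts of individual scenarios. For other computational work with submodular cuts, see \citet{S19} and \citet{CFL22}.

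The choice between one cut and many goes back to \citet{BL88}. In a stochastic linear program, both choices eventually describe the same recourse function. This fails for submodular cuts, because an aggregated cut uses the same seed set in every scenario.

The aggregated relaxation is the Nemhauser--Wolsey relaxation of the expected influence, and its objective is the extension $f^*$ of \citet{CCPV07}. These authors bound its integrality gap by $e/(e-1)$ and show that evaluating $f^*$ is NP-hard for coverage functions. \citet{CC23} use its dual to certify solution quality on individual instances, with worst-case ratio $\eta_k$; see \citet{BQS21} for a different certificate. To our knowledge, the best available comparison of the two relaxations is the factor $1/\eta_k$ implied by the integrality gap, and no tight inapproximability result is known for $f^*$.

\subsection{Our contributions}

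We call the worst-case ratio of the single-cut bound to the multicut bound the \emph{price of aggregation}. We show that the factor $1/\eta_k$ is exact for general submodular scenarios. For live-arc graph models the price is a constant $\alpha_k$, which is smaller for every $k\ge3$ (Table~\ref{tab:values}). Our three main results are as follows.
\begin{enumerate}
\item At every fractional point, one aggregated cut is within a factor $\alpha_k$ of the bound given by all disaggregated cuts together. It comes from at most $\lceil0.478k\rceil$ seeds and can be found in polynomial time (Theorem~\ref{thm:upper}).
\item The factor $\alpha_k$ is best possible, even with two scenarios and a multicut relaxation that has no gap. On the same $n$-node instances, the \emph{integer} single-cut master needs $n^{\Omega(k)}$ cuts to prove optimality, while the multicut master needs two (Theorem~\ref{thm:tight}).
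\item For each fixed $k\ge2$, it is NP-hard to approximate the single-cut bound within any constant factor below $\alpha_k$ (Theorem~\ref{thm:hard}).
\end{enumerate}
In particular, $\alpha_k$ is the exact worst-case ratio between the Nemhauser--Wolsey relaxation and the standard linear programming (LP) relaxation of maximum $k$-coverage.

\begin{table}[htb]
\centering
\caption{The price of aggregation, to three decimals.}\label{tab:values}
\medskip
\begin{tabular}{|l|ccccccc|}\hline
$k$ & 1 & 2 & 3 & 4 & 5 & 10 & $\to\infty$\\\hline
Submodular, $1/\eta_k$ & 1 & 1.333 & 1.421 & 1.463 & 1.487 & 1.535 & 1.582\\
Live-arc, $\alpha_k$ & 1 & 1.333 & 1.333 & 1.383 & 1.392 & 1.436 & 1.478\\\hline
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec:master} defines the two master problems, and Section~\ref{sec:general} compares them for general submodular scenarios. Section~\ref{sec:live} determines the price for live-arc graphs and discusses the two classical diffusion models. Section~\ref{sec:hard} proves the hardness result. Section~\ref{sec:conc} concludes.

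\section{Master Problems of \citet{WK15}}\label{sec:master}

Let $V$ be a set of $n$ nodes and $\Lambda$ a finite set of scenarios with probabilities $p_\omega$. Each scenario has a nonnegative, nondecreasing, submodular function $\sigma_\omega$ on $V$. Let $\sigma=\sum_\omega p_\omega\sigma_\omega$ and $\OPT=\max_{|X|\le k}\sigma(X)$. We write $x(N)=\sum_{j\in N}x_j$ and $P=\{x\in[0,1]^V:x(V)\le k\}$. With $\rho^\omega_j(S)=\sigma_\omega(S\cup\{j\})-\sigma_\omega(S)$, define
\[
\ell_\omega(S,x)=\sigma_\omega(S)+\sum_{j\in V\setminus S}\rho_j^\omega(S)x_j,
\qquad
\ell(S,x)=\sum_{\omega\in\Lambda}p_\omega\ell_\omega(S,x).
\]
The \emph{multicut master} maximizes $\sum_\omega p_\omega\theta_\omega$ subject to cuts $\theta_\omega\le\ell_\omega(S,x)$. The \emph{single-cut master} maximizes $\theta$ subject to aggregated cuts $\theta\le\ell(S,x)$. With all cuts present and $x\in P$ binary, both have value $\OPT$ \citep{NW81}. Their LP relaxations have values
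\[
\zm=\max_{x\in P}\sum_{\omega\in\Lambda}p_\omega\min_{S\subseteq V}\ell_\omega(S,x),
\qquad
\zs=\max_{x\in P}\min_{S\subseteq V}\ell(S,x).
\]
The price of aggregation of a class of instances is the supremum of $\zs/\zm$ over the class. The loss is due entirely to the common set $S$: averaging cuts from scenario-dependent sets would recover $\zm$.

Delayed constraint generation takes $S$ from an integer master solution, so it only produces cuts with $|S|\le k$. Let $\zm_k$ and $\zs_k$ be the bounds obtained when the minima are restricted to these sets. Then
\begin{equation}\label{eq:order}
\OPT\le\zm\le\zs\le\zs_k,\qquad \zm\le\zm_k\le\zs_k.
\end{equation}

\section{The Price for Two-Stage Stochastic Submodular Optimization}\label{sec:general}

We first show that submodularity alone gives nothing beyond the integrality gap.

\begin{proposition}\label{prop:general}
For general submodular scenarios, the price of aggregation is $1/\eta_k$.
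\end{proposition}

\begin{proof}
The upper bound is the classical greedy argument \citep{NWF78,CC23}. Let $S_i$ be the greedy set of size $i$. Its cut gives $\zs_k\le\sigma(S_i)+k(\sigma(S_{i+1})-\sigma(S_i))$ for $i<k$. By induction, $\eta_k\zs_k\le\sigma(S_k)\le\zm$.

For the lower bound, let $k\ge2$ and $\sigma_\omega(S)=\min\{|S|,\omega\}$ for $\omega=1,\dots,n$. Choose the probabilities so that $\Pr(\omega>t)=(1-1/k)^t$ for $0\le t<n$. Then $\sigma(S)=k(1-(1-1/k)^{|S|})$. For $\omega\le k$, the cut of any $k$-set is $\theta_\omega\le\omega$. For $\omega>k$, the cut of the empty set implies $\theta_\omega\le k$. Hence $\zm=k\eta_k$. On the other hand, if $x_j=k/n$ for all $j$ and $|S|=t$, then
\[
\ell(S,x)=k\Big(1-\frac tn(1-1/k)^t\Big)\ge k(1-k/n).
\]
The result follows as $n\to\infty$.
\end{proof}

\section{The Price for Live-Arc Graph Models}\label{sec:live}

From now on each scenario is a directed graph $G_\omega$ on $V$, and $\sigma_\omega(S)$ counts the nodes reachable from $S$, including $S$ itself. Let $N_u^\omega$ be the set of nodes that reach $u$ in $G_\omega$, including $u$. Counting the contribution of each node separately gives
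\begin{equation}\label{eq:terms}
\ell_\omega(S,x)=\sum_{u\in V}\chi(N_u^\omega,S,x),
\qquad
\chi(N,S,x):=\begin{cases}1&\text{if }S\cap N\ne\emptyset,\\ x(N)&\text{otherwise.}\end{cases}
\end{equation}
The multicut relaxation coincides with the covering relaxation \citep[cf.][]{GLRS21}:
\begin{equation}\label{eq:cover}
\sum_\omega p_\omega\min_S\ell_\omega(S,x)=L(x):=\sum_\omega p_\omega\sum_{u\in V}\min\{1,x(N_u^\omega)\}.
\end{equation}
Indeed, $\chi(N,S,x)\ge\min\{1,x(N)\}$ always holds. The set $S=\{u:x(N_u^\omega)\ge1\}$ gives equality in every term of scenario $\omega$, because $j\in N_u^\omega$ implies $N_j^\omega\subseteq N_u^\omega$. Thus $\zm$ is the value of an LP of polynomial size.

\subsection{An Aggregated Cut from a Partial Seed Set}

For real $\tau\ge0$, write $a=\lfloor\tau\rfloor$ and $f=\tau-a$. With the convention $0^0=1$, let
\begin{equation}\label{eq:psi}
\psi_k(\tau)=\max_{1/k\le\pi\le1}\,(k\pi-1)(1-\pi)^a(1-f\pi).
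\end{equation}
This function is continuous and nonincreasing, and $\psi_k(0)=k-1$. Hence there is a unique $\tau_k\ge0$ with $\psi_k(\tau_k)=\tau_k/k$. We define
\[
\alpha_k=1+\tau_k/k.
\]
For instance, $\tau_1=0$, $\tau_2=2/3$ (with $\pi=1$) and $\tau_3=1$ (with $\pi=2/3$).

\begin{lemma}\label{lem:limit}
Let $t^*\approx0.4777$ be the positive root of $t^2e^{t+1}=1$. Then $\tau_k\le t^*k$ for all $k$, and $\tau_k/k\to t^*$.
\end{lemma}

\begin{proof}
For $t>0$, the inequality $1-y\le e^{-y}$ gives
\[
\psi_k(tk)\le\max_{m\ge1}(m-1)e^{-tm}=e^{-t-1}/t.
\]
At $t=t^*$ the right-hand side equals $t^*$, so $\tau_k\le t^*k$. For fixed $0<t<t^*$, the choice $\pi=(1+1/t)/k$ gives $\liminf_k\psi_k(tk)\ge e^{-t-1}/t>t$. Therefore $\tau_k>tk$ for all large $k$.
\end{proof}

\begin{theorem}\label{thm:upper}
Given $x\in P$, one can find in polynomial time a set $S$ with $|S|\le\lceil\tau_k\rceil\le k$ and $\ell(S,x)\le\alpha_kL(x)$. Consequently, $\zs\le\zs_k\le\alpha_k\zm$.
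\end{theorem}

\begin{proof}
We sample $S$ from $x$, as \citet{CCPV07} do in their analysis of $f^*$, but we stop early and compare the cut with $L(x)$. Let one draw return node $j$ with probability $x_j/k$, and nothing with the remaining probability. Let $a=\lfloor\tau_k\rfloor$ and $f=\tau_k-a$. Make $a$ independent draws, and one more with probability $f$. Let $S$ be the set of nodes returned.

Fix $N\subseteq V$ and put $m=x(N)\le k$. The set $S$ misses $N$ with probability $\nu=(1-m/k)^a(1-fm/k)$, so
\[
\mathbb E\,\chi(N,S,x)=1+(m-1)\nu=m+(1-m)(1-\nu).
\]
If $m\ge1$, the first expression is at most $1+\psi_k(\tau_k)=\alpha_k$. If $m<1$, the union bound gives $1-\nu\le\tau_km/k$, so the second expression is at most $\alpha_km$. Summing the terms in \eqref{eq:terms} yields $\mathbb E\,\ell(S,x)\le\alpha_kL(x)$.

It remains to derandomize. If $S'$ has been drawn and $r$ draws remain, the conditional expectation of the term for $N$ is $1$ when $S'$ meets $N$, and $1+(m-1)(1-m/k)^r$ otherwise. We choose the smallest number of draws whose expectation is at most $\alpha_kL(x)$, and fix these draws by the method of conditional expectations.
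\end{proof}

The proof applies to any weighted coverage function. Taking $k=n$ also shows that $\min_S\ell(S,x)\le(1+t^*)L(x)$ on the whole unit cube. Hence the factor $1+t^*$ is valid under arbitrary first-stage constraints.

\subsection{Two Scenarios Attain the Bound}

The proof above balances sets $N$ with $x(N)>1$, which $S$ should meet, against sets with $x(N)$ near zero, which $S$ should avoid. We now put the two kinds of sets in different scenarios.

\begin{example}
Let $k=2$ and take many source nodes. In scenario 1, all sources reach the same $M$ nodes. In scenario 2, each source reaches $M$ nodes of its own. Summed over the two scenarios, two sources are worth about $3M$. Spread $x$ evenly over the sources. The cut of the empty set evaluates to about $2M+2M$, and the cut of one source to about $M+3M$. Larger sets of sources are no better. This suggests the ratio $4/3$. A proof must also deal with sets $S$ that contain other nodes.
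\end{example}

Fix $k\ge2$, and abbreviate $\tau=\tau_k$, $\alpha=\alpha_k$, $a=\lfloor\tau\rfloor$ and $f=\tau-a$. Let $\pi$ attain the maximum in \eqref{eq:psi}. Since $\psi_k(\tau)>0$, we have $k\pi>1$ and $(1-\pi)^a>0$. Define the positive constants
\[
\lambda=(k\pi-1)\pi(1-\pi)^a,\qquad \mu=1+k\lambda,\qquad t_0=\lceil\alpha\mu/\lambda\rceil\ge k.
\]

\begin{lemma}\label{lem:saddle}
Let $\phi(t)=1+(k\pi-1)(1-\pi)^t+\lambda(k+t)$. Then
\begin{enumerate}
\item $\phi(t)\ge\alpha\mu$ for all integers $t\ge0$, and
\item $\mu+k\lambda\ge\alpha\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The difference $\phi(t+1)-\phi(t)=\lambda-(k\pi-1)\pi(1-\pi)^t$ is nondecreasing and vanishes at $t=a$. Hence $\phi$ is minimized at both $a$ and $a+1$, and its minimum is
\[
(1-f)\phi(a)+f\phi(a+1)=1+\psi_k(\tau)+\lambda(k+\tau)=\alpha\mu.
\]
(ii) Since $\alpha\mu=\phi(a)=\mu+\lambda(1/\pi+a)$, it suffices to show that $1/\pi+a\le k$. If $\pi<1$, stationarity in \eqref{eq:psi} gives
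\[
\frac{k}{k\pi-1}=\frac a{1-\pi}+\frac f{1-f\pi}\le\frac{\tau}{1-\pi},
\qquad\text{hence}\qquad
\frac1\pi\le\frac{k(1+\tau)}{k+\tau}.
\]
The last inequality also holds if $\pi=1$. Its right-hand side increases with $\tau$, and $\tau<k/2$ by Lemma~\ref{lem:limit}. Therefore $1/\pi+a\le(k+2)/3+(k-1)/2\le k$.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $\delta>0$, and let $J$ be a set of sufficiently large size $q$. There are sets $N_1,\dots,N_q\subseteq J$ with the following property. Let $T\subseteq J$ with $|T|\le t_0$, let $x\in[0,1]^J$ with $x(J)\le k$, and put $\xi=x(J\setminus T)/k$. Then
\[
\frac1q\sum_{i=1}^q\chi(N_i,T,x)+\lambda(|T|+k\xi)\ \ge\ \xi\alpha\mu-\delta .
\]
\end{lemma}

\begin{proof}
Put each $j\in J$ in each $N_i$ independently with probability $\pi$. Let $h(T)$ be the fraction of the sets $N_i$ that miss $T$. We apply Hoeffding's inequality and a union bound over $O(q^{t_0+1})$ sets. For large $q$, there is an outcome with
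\[
|h(T)-(1-\pi)^{|T|}|\le\delta/(2k+1)\qquad\text{whenever }|T|\le t_0+1.
\]
The average in the statement equals $1-h(T)+\sum_{j\in J\setminus T}x_j\big(h(T)-h(T\cup\{j\})\big)$. With $t=|T|$, the left-hand side is therefore at least
\[
\big[1-(1-\pi)^t+\lambda t\big]+\xi\big[k\pi(1-\pi)^t+k\lambda\big]-\delta.
\]
The brackets are nonnegative and sum to $\phi(t)$. Since $\xi\le1$, Lemma~\ref{lem:saddle}(i) completes the proof.
\end{proof}

Next we describe a network that serves both here and in Section~\ref{sec:hard}. Take the sets of Lemma~\ref{lem:gadget} and a finite set $C$ of \emph{classes}. Let $M=q|C|$, and let $b\ge\lambda M$ be an integer. The nodes are
\begin{itemize}
\item the $q$ \emph{sources} in $J$, each with $b$ \emph{followers} of its own;
\item the $M$ \emph{targets} $(i,c)$, for $1\le i\le q$ and $c\in C$, each with $k$ \emph{guards} of its own;
\item a set $Y$ of \emph{shortcuts}, each assigned to one class, and a set $Z$ of \emph{tolls}.
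\end{itemize}
There are two scenarios, each of probability $1/2$.
\begin{description}
\item[Scenario 1:] Target $(i,c)$ receives arcs from the sources in $N_i$ and from the shortcuts of class $c$.
\item[Scenario 2:] Each source has arcs to its followers, and each target has arcs to its guards. In addition there are arcs from $Y$ to $Z$, to be specified.
\end{description}
The guards make it useless to put a target in $S$. The tolls play a similar role for the shortcuts.

\begin{lemma}\label{lem:network}
Let $x\in P$ be supported on $J$, and let $S\subseteq V$. Put $T=S\cap J$ and $\xi=x(J\setminus T)/k$. Let $\beta$ be the fraction of classes with a shortcut in $S$, and let $\zeta M$ be the number of tolls reached from $S\cap Y$ in scenario 2. Then
\[
\frac{2\ell(S,x)}M\ge
\begin{cases}
\alpha\mu&\text{if }|T|>t_0,\\
\zeta+\xi\mu\big((1-\beta)\alpha+\beta\big)-\delta&\text{if }|T|\le t_0.
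\end{cases}
\]
\end{lemma}

\begin{proof}
All terms in \eqref{eq:terms} are nonnegative. We keep only those of the targets in scenario 1 and those of the guards, followers and tolls in scenario 2.

The tolls contribute at least $\zeta M$. A follower of $j$ contributes $1$ if $j\in T$, and at least $x_j$ otherwise. So the followers contribute at least $\lambda M(|T|+k\xi)$, which settles the case $|T|>t_0$.

Consider a target $(i,c)$ together with its guards. If $S$ contains a shortcut of class $c$, they contribute at least $1$. Otherwise they contribute at least $\chi(N_i,T,x)$. Indeed, this is the term of the target if $(i,c)\notin S$. If $(i,c)\in S$, the guards alone contribute $k\ge\chi(N_i,T,x)$. Thus
\[
\frac{2\ell(S,x)}M\ge\zeta+\beta\big[1+\lambda(|T|+k\xi)\big]
+(1-\beta)\Big[\frac1q\sum_i\chi(N_i,T,x)+\lambda(|T|+k\xi)\Big].
\]
The first bracket is at least $\xi\mu$. For $|T|\le t_0$, Lemma~\ref{lem:gadget} bounds the second.
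\end{proof}

\begin{theorem}\label{thm:tight}
Fix $k\ge2$ and $\varepsilon>0$. For all large $q$, there is an instance with two equiprobable scenarios and $n=\Theta(q^2)$ nodes such that the following hold.
\begin{enumerate}
\item The LP relaxation of the multicut master has value $\OPT$ with just two cuts, one from an optimal seed set and one from the empty set.
\item $\zs\ge(\alpha_k-\varepsilon)\OPT$.
\item For each integer $1\le r\le k$, every integer single-cut master with fewer than $(q/(kt_0))^r$ cuts has value at least $\big(\alpha_k(k-r+1)/k-\varepsilon\big)\OPT$.
\end{enumerate}
Consequently, the suprema of $\zs/\zm$ and of $\zs_k/\zm_k$ over live-arc graph instances both equal $\alpha_k$.
\end{theorem}

\begin{proof}
Let $C=\{1,\dots,k\}$ and $b=\lceil\lambda M\rceil$, with $q$ large enough that $b\ge k$. Each class $c$ has one shortcut $y_c$, which has arcs to $b+1$ tolls of its own in scenario 2. Since $M=kq$, we have $n=\Theta(q^2)$.

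(i) We have $\sigma_1(Y)=k+M$ and $\sigma_2(Y)=k(b+2)$. In $\ell_1(Y,x)+\ell_2(\emptyset,x)$, the constant term is $k+M$. The coefficient is $b+2$ for a source or shortcut, $k+1$ for a target, and $2$ for every other node. Its maximum over $P$ is therefore $k+M+k(b+2)=2\sigma(Y)$. This proves (i), and shows that
\begin{equation}\label{eq:opt}
2\,\OPT\le\mu M+4k.
\end{equation}

(ii) In Lemma~\ref{lem:network} we now have $\zeta\ge\beta k\lambda$. For $x$ supported on $J$ and $|T|\le t_0$, Lemma~\ref{lem:saddle}(ii) gives
\begin{equation}\label{eq:low}
2\ell(S,x)/M\ge\xi\big[(1-\beta)\alpha\mu+\beta(\mu+k\lambda)\big]-\delta\ge\xi\alpha\mu-\delta.
\end{equation}
Let $\bar x_j=k/q$ on $J$ and $\bar x_j=0$ elsewhere. At this point $\xi\ge1-t_0/q$ whenever $|T|\le t_0$. Together with the first case of Lemma~\ref{lem:network}, this yields
\[
2\zs/M\ge(1-t_0/q)\alpha\mu-\delta.
\]
Comparing with \eqref{eq:opt} proves (ii) for small $\delta$ and large $q$.

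(iii) Let $X$ be a uniformly random $k$-subset of $J$. If $|T|\le t_0$, then
\[
\Pr(|X\cap T|\ge r)\le\binom{t_0}{r}(k/q)^r\le(kt_0/q)^r.
\]
By the union bound, some $X$ satisfies $|X\cap T|\le r-1$ for every cut in the master with $|T|\le t_0$. At the characteristic vector of $X$, these cuts obey \eqref{eq:low} with $\xi\ge(k-r+1)/k$. The other cuts have value at least $\alpha\mu M/2$. Again \eqref{eq:opt} gives the claim.

The last assertion follows from (i), (ii), \eqref{eq:order} and Theorem~\ref{thm:upper}.
\end{proof}

For $r=\lceil(1-1/\alpha_k)k\rceil$ and small $\varepsilon$, the bound in (iii) exceeds $\OPT$. The single-cut method therefore needs $\Omega(n^{r/2})$ cuts to terminate, however they are selected. Here $r/k$ tends to about $0.323$.

\subsection{Extensions}

The two scenarios above have correlated arcs, and the first has large in-degrees. We now remove each of these features in turn.

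\subsubsection{Independent cascade model}

For the cuts that delayed constraint generation can produce, the full price is paid under independent arcs. Restricting the cuts to feasible seed sets can also cost $\alpha_k$ by itself. By Theorem~\ref{thm:upper}, the two losses never compound.

\begin{proposition}
The supremum of $\zs_k/\zm_k$ over independent cascade models, with all scenarios at their exact probabilities, is $\alpha_k$. The supremum of $\zm_k/\zm$ over instances with one scenario is also $\alpha_k$.
\end{proposition}

\begin{proof}
We need only prove the lower bounds for $k\ge2$. Take $\delta\in(0,1)$, the sources and sets of Lemma~\ref{lem:gadget}, and $q$ targets. Target $i$ receives arcs from $N_i$, and each source has arcs to $b=\lceil\lambda q\rceil$ followers of its own. These arcs are always live. Add $B$ \emph{helpers}, each with an arc to every target that is live independently with probability $\delta$.

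Let $|S|\le k$, and let $\bar x$ be as above. The term of target $i$ is $\chi(N_i,S\cap J,\bar x)\le k$, unless the target is in $S$ or is reached from a helper in $S$. The expected number of these exceptions is at most $k+k\delta q$. Counting the followers as before, Lemma~\ref{lem:gadget} gives, for every $B\ge0$,
\[
\zs_k/q\ge(1-k/q)\alpha\mu-\delta-k^2(\delta+1/q).
\]
With probability $1-(1-\delta^q)^B$, some helper reaches all targets. In such a scenario, the cut of that helper is at most $1+q+k(b+1)$ on $P$. In the other scenarios, the cut of the empty set is at most $k(1+q+b)$. So $\zm_k\le\mu q+2k+2$ for large $B$. The first claim follows by taking $\delta$ small and $q$ large.

For $B=0$ there is one scenario, so $\zm_k=\zs_k$. The cut of the set of all targets gives $\zm\le\mu q+2k$, which proves the second claim.
\end{proof}

\subsubsection{Linear threshold model}

The live-arc graphs of the linear threshold model have in-degree at most one. Any list of such graphs is a possible sample from the model on the complete digraph with arc weights $1/n$.

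\begin{proposition}
The suprema of $\zs/\zm$ and $\zs_k/\zm_k$ remain $\alpha_k$ for equiprobable scenarios in which all in-degrees are at most one.
\end{proposition}

\begin{proof}
Start from the instance of Theorem~\ref{thm:tight}. Replace each target, follower and toll by $Q$ copies, and give each copy of a target its own $k$ guards. The enlarged scenario 2 has in-degree at most one. Replace scenario 1 by $M$ scenarios, one for each original target $(i,c)$. In this scenario, the nodes of $N_i\cup\{y_c\}$ form a path whose last node has arcs to the $Q$ copies of $(i,c)$.

Each copy of $(i,c)$ is reached in its own scenario from exactly the same sources and shortcut as before. Hence the proofs of Lemma~\ref{lem:network} and \eqref{eq:low} apply with every count multiplied by $Q$, and give
\[
(M+1)\zs\ge QM\big((1-t_0/q)\alpha\mu-\delta\big).
\]
In each path scenario, the cut of $Y$ is at most $Q+q+k+kq$ on $P$. In scenario 2, the cut of the empty set is at most $k(1+Q(b+1))$. Thus $(M+1)\zm_k\le Q(\mu M+2k)+O(1)$ as $Q\to\infty$. It remains to take $\delta$ small, then $q$ large, then $Q$ large.
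\end{proof}

\section{Computational Complexity of the Single-Cut Bound}\label{sec:hard}

By \eqref{eq:cover} and Theorem~\ref{thm:upper}, solving the covering LP approximates $\zs$ within a factor $\alpha_k$. The same theorem finds a cut whose value at a given point is within $\alpha_k$ of the smallest possible. Neither factor can be improved unless $\mathrm P=\mathrm{NP}$, although for fixed $k$ the integer problem can be solved by enumeration.

We use the following consequence of the PCP and parallel repetition theorems \citep{ALMSS98,R98}. A \emph{label cover} instance consists of a bipartite graph $(U,E)$, an alphabet $\Sigma$, and a relation $\Pi_e\subseteq\Sigma\times\Sigma$ for each edge. A labeling of $U$ satisfies $e$ if the labels of its ends form a pair in $\Pi_e$. For every $s>0$ there is an alphabet for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $s$. Our use of shortcuts and tolls to encode labels follows the standard hardness argument for red-blue set cover \citep[see][]{CDKM00}.

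\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $1\le\gamma<\alpha_k$. For two equiprobable live-arc scenarios, it is NP-hard to approximate $\zs$ within a factor $\gamma$. The same holds for $\min_{S\subseteq V}\ell(S,\bar x)$ at a given point $\bar x\in P$.
\end{theorem}

\begin{proof}
Fix a small $\delta>0$, an integer $q\ge t_0/\delta$ for which Lemma~\ref{lem:gadget} holds, and a rational $\lambda'\in[\lambda,\lambda+\delta]$. Put
\[
K=\alpha\mu,\qquad R=\lceil\delta q\rceil\le2\delta q,\qquad s=\delta^5/K^2.
\]
These numbers and the sets $N_i$ are constants of the reduction.

Given a label cover instance, build the network of Lemma~\ref{lem:network} with $C=E$, $M=q|E|$ and $b=\lceil\lambda'M\rceil$. For every $v\in U$ and $g\in\Sigma$, create a group $Z_{v,g}$ of $R\deg(v)$ tolls. For every edge $e=vw$ and pair $(g,g')\in\Pi_e$, create a shortcut of class $e$, with arcs in scenario 2 to all of $Z_{v,g}\cup Z_{w,g'}$.

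Let $\Delta$ be the maximum degree of $(U,E)$. Taking disjoint copies of the label cover instance preserves both cases and leaves $\Delta$ unchanged, so we may assume that $b\ge\max\{k,2R\Delta\}$. The construction has polynomial size. Let $\bar x_j=k/q$ on the sources and $\bar x_j=0$ elsewhere.

\medskip\noindent\emph{Completeness.}
Suppose that a labeling satisfies all edges, and let $S$ contain the corresponding shortcut for each edge. Then $S$ reaches all targets in scenario 1 and exactly $2R|E|$ tolls in scenario 2. Hence
\[
\sigma_1(S)+\sigma_2(S)=2|E|+M+2R|E|\le(1+6\delta)M.
\]
Every node has $\rho_j^1(S)+\rho_j^2(S)\le2+\max\{b,k,2R\Delta\}=b+2$. Since $\delta M\ge1$, we have $b+2\le(\lambda+4\delta)M$. It follows that
\begin{equation}\label{eq:yes}
2\ell(S,x)/M\le\mu+(4k+6)\delta\qquad\text{for all }x\in P.
\end{equation}

\medskip\noindent\emph{Soundness.}
Suppose that no labeling satisfies more than a fraction $s$ of the edges. We claim that
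\begin{equation}\label{eq:no}
2\ell(S,\bar x)/M\ge(1-\delta)(1-2\delta)\alpha\mu-\delta\qquad\text{for all }S\subseteq V.
\end{equation}
If $|T|>t_0$ or $\zeta\ge K$, this follows from Lemma~\ref{lem:network}. So assume that $|T|\le t_0$ and $\zeta<K$. Then $\xi\ge1-\delta$, and it suffices to prove that $\beta\le2\delta$.

Let $A(v)$ be the set of labels $g$ for which $Z_{v,g}$ is reached from $S\cap Y$. Then
\[
R\sum_{vw\in E}\big(|A(v)|+|A(w)|\big)=\zeta M<Kq|E|.
\]
The average of $|A(v)|+|A(w)|$ over the edges is thus below $K/\delta$. By Markov's inequality, this quantity exceeds $K/\delta^2$ on at most a fraction $\delta$ of the edges.

Label each $v$ independently and uniformly from $A(v)$, or arbitrarily if $A(v)$ is empty. At least a fraction $\beta-\delta$ of the edges have a shortcut in $S$ and two lists of size at most $K/\delta^2$. Each such edge is satisfied with probability at least $\delta^4/K^2$. Hence $(\beta-\delta)\delta^4/K^2\le s$, that is, $\beta\le2\delta$. This proves \eqref{eq:no}.

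\medskip
Inequality \eqref{eq:yes} bounds both quantities in the theorem from above, and \eqref{eq:no} bounds both from below. The ratio of the two bounds tends to $\alpha_k$ as $\delta\to0$, so it exceeds $\gamma$ for small $\delta$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that averaging submodular optimality cuts over live-arc scenarios weakens the LP bound by a worst-case factor of exactly $\alpha_k<1.478$. The same constant is the cost of using only cuts from feasible seed sets, and it is the approximability threshold of the single-cut bound. The cuts that achieve it come from about half as many seeds as the budget allows. Delayed constraint generation normally uses full seed sets, so these smaller cuts may be worth testing. We have not tested them, and our results describe the worst case only.

Our lower bounds cover finite scenario sets, and exact independent cascade distributions with cuts from feasible seed sets. For exact linear threshold distributions, and for exact independent cascade distributions with unrestricted cuts, we know $\alpha_k$ only as an upper bound. Whether the price is smaller in these two cases is open.

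\begin{thebibliography}{99}

\bibitem[Arora et~al.(1998)]{ALMSS98}
Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3):501--555.

\bibitem[Balkanski et~al.(2021)]{BQS21}
Balkanski, E., Qian, S., and Singer, Y. (2021). Instance specific approximations for submodular maximization. arXiv:2102.11911.

\bibitem[Birge and Louveaux(1988)]{BL88}
Birge, J.~R. and Louveaux, F.~V. (1988). A multicut algorithm for two-stage stochastic linear programs. \emph{European Journal of Operational Research}, 34(3):384--392.

\bibitem[Calinescu et~al.(2007)]{CCPV07}
Calinescu, G., Chekuri, C., P\'al, M., and Vondr\'ak, J. (2007). Maximizing a submodular set function subject to a matroid constraint. In \emph{Proceedings of IPCO}, pages 182--196.

\bibitem[Carr et~al.(2000)]{CDKM00}
Carr, R.~D., Doddi, S., Konjevod, G., and Marathe, M. (2000). On the red-blue set cover problem. In \emph{Proceedings of SODA}, pages 345--353.

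\bibitem[Chakrabarty and Cote(2023)]{CC23}
Chakrabarty, D. and Cote, L. (2023). A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808.

\bibitem[Coniglio et~al.(2022)]{CFL22}
Coniglio, S., Furini, F., and Ljubi\'c, I. (2022). Submodular maximization of concave utility functions composed with a set-union operator with applications to maximal covering location problems. \emph{Mathematical Programming}, 196:9--56.

\bibitem[G\"uney et~al.(2021)]{GLRS21}
G\"uney, E., Leitner, M., Ruthmair, M., and Sinnl, M. (2021). Large-scale influence maximization via maximal covering location. \emph{European Journal of Operational Research}, 289(1):144--164.

\bibitem[Kempe et~al.(2003)]{KKT03}
Kempe, D., Kleinberg, J., and Tardos, \'E. (2003). Maximizing the spread of influence through a social network. In \emph{Proceedings of KDD}, pages 137--146.

\bibitem[Nemhauser and Wolsey(1981)]{NW81}
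Nemhauser, G.~L. and Wolsey, L.~A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. \emph{Annals of Discrete Mathematics}, 11:279--301.

\bibitem[Nemhauser et~al.(1978)]{NWF78}
Nemhauser, G.~L., Wolsey, L.~A., and Fisher, M.~L. (1978). An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14:265--294.

\bibitem[Raz(1998)]{R98}
Raz, R. (1998). A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3):763--803.

\bibitem[Salvagnin(2019)]{S19}
Salvagnin, D. (2019). Some experiments with submodular function maximization via integer programming. In \emph{Proceedings of CPAIOR}.

\bibitem[Wu and K\"u\c{c}\"ukyavuz(2015)]{WK15}
Wu, H.-H. and K\"u\c{c}\"ukyavuz, S. (2015). Maximizing influence in social networks: A two-stage stochastic programming approach that exploits submodularity. arXiv:1512.04180.

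\end{thebibliography}

\end{document}
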